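# PAC-Bayesian Analysis of Co-clustering without Counting the Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization bound of Seldin and Tishby for co-clustering charges for the mutual information that clusters carry about row and column identities, and for the number of cells in the cluster product space. The second charge grows with the number of available clusters, however little they are used, and is exponential in the dimension of the data array. We show that it can be replaced by the exponential of an information capacity of the cluster assignments. The contributions are as follows:

- We prove a bound with explicit constants that contains the Seldin–Tishby bound as a special case and stays bounded as the number of clusters grows.
- We prove a second bound whose constants depend neither on the number of clusters nor on the dimension. Its complexity is essentially the *sum* of an information term and the exponential of a total Rényi capacity.
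- We give nearly matching lower bounds. For a $d$-dimensional array of side $n$, soft co-clusterings of capacity $\ln m$ per dimension have complexity between orders $dn\ln m+m^d$ and $dn\ln m+m^{(1+\varepsilon)d}$, whatever the number of clusters.

## 1. Introduction

A model that groups objects before making predictions about them gives up resolution and gains statistical reliability. For a hard clustering, resolution can be measured by the number of groups. For a soft clustering this number says little. Objects may be spread over a million clusters in so similar a way that the cluster of an object reveals a single bit about it. A generalization bound should be able to tell these situations apart.

We study this question for co-clustering, where each dimension of a data array is clustered and predictions are made in the product of the cluster sets. Suppose that dimension $i\in\{1,\dots,d\}$ has $n_i$ objects and $m_i$ clusters, and let $\bar I_i$ be the mutual information between a uniformly drawn object and its cluster. The main bound of Seldin and Tishby (n.d., theorem 7; see also 2010) states that for a sample of size $N$, with probability at least $1-\delta$, every soft co-clustering predictor $\mathcal Q$ satisfies

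$$
\mathrm{kl}(\hat L(\mathcal Q)\|L(\mathcal Q))\le\frac{\sum_i(n_i\bar I_i+m_i\ln n_i)+M\ln|\mathcal Y|+\ln\frac{2\sqrt N}{\delta}}{N},\qquad M=\prod_i m_i. \tag{1}
$$

Here $\hat L$ and $L$ are the empirical and expected losses, and $\mathcal Y$ is the label set.

Their paper exhibits two difficulties with the term $M$. First, their algorithm predicts as well with $283\times283$ clusters as with $13\times6$, although in the former case $M>N$. Second, $M\ge2^d$ as soon as every dimension has two clusters, which leads them to change the model in high dimension.

We remove both difficulties without changing the model. After recalling the tools in section 2, we show in section 3 that $m_i$ can be replaced by an effective number of clusters. The idea is to round a soft clustering to a hard one in a correlated way, so that few clusters are occupied and almost no information is added.

This rounding loses a factor in each dimension, so section 4 uses a different argument for large $d$. As an example, take $n_i=n$ and binary clusters whose probabilities are within $O(d^{-1/2})$ of $1/2$. Bound (1) requires $N\gg2^d$, whereas ours requires $N\gg n+\ln d$. Section 5 gives lower bounds, and section 6 applies the results to density estimation.

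## 2. PAC-Bayesian Generalization Bounds

### 2.1 Co-clustering Predictors

Let $\mathcal X_1,\dots,\mathcal X_d,\mathcal Y$ be finite sets with $|\mathcal X_i|=n_i$, and let $l:\mathcal Y^2\to[0,1]$ be a loss. The sample $S=((x_t,y_t))_{t=1}^N$ is i.i.d. from an arbitrary distribution $p$ on $\mathcal X_1\times\dots\times\mathcal X_d\times\mathcal Y$. Its empirical distribution is $\hat p$.

A predictor $\mathcal Q$ consists of channels $q_i(c_i|x_i)$ from $\mathcal X_i$ to finite sets of $m_i$ clusters, and a labeling rule $q(y|c)$ on cells $c=(c_1,\dots,c_d)$. Clusters that no object uses may be discarded. Put

$$
W(c|x)=\prod_iq_i(c_i|x_i),\qquad p_{\mathcal Q}(c,y)=\sum_xp(x,y)W(c|x),
$$

$$
L(\mathcal Q)=\sum_{c,y,y'}p_{\mathcal Q}(c,y)\,q(y'|c)\,l(y,y').
$$

Replacing $p$ by $\hat p$ defines $\hat p_{\mathcal Q}$ and $\hat L(\mathcal Q)$. We write $D$ for the KL-divergence and $\mathrm{kl}$ for its Bernoulli version. With $\bar q_i=\frac1{n_i}\sum_xq_i(\cdot|x)$, the information term in (1) is

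$$
n_i\bar I_i=\sum_{x\in\mathcal X_i}D(q_i(\cdot|x)\|\bar q_i).
$$

### 2.2 PAC-Bayesian Theorem and Change of Measure

We use two known results.

**Theorem 1 (Maurer, 2004)** *Fix a prior $P$ on a hypothesis space, a loss in $[0,1]$, and $N\ge8$. With probability at least $1-\delta$, all posteriors $\rho$ satisfy*

$$
N\,\mathrm{kl}\big(\mathbb E_\rho\hat L(h)\,\|\,\mathbb E_\rho L(h)\big)\le D(\rho\|P)+\ln(2\sqrt N/\delta).
$$

**Lemma 2 (Donsker and Varadhan, 1975)** *For distributions $\rho,P$ and a $\rho$-integrable function $\phi$, we have $\mathbb E_\rho\phi\le D(\rho\|P)+\ln\mathbb E_Pe^\phi$.*

## 3. PAC-Bayesian Analysis with an Effective Number of Clusters

Define

$$
\kappa_i=\sum_c\max_{x}q_i(c|x).
$$

Then $e^{\bar I_i}\le\kappa_i\le m_i$. For a hard clustering, $\kappa_i$ is the number of nonempty clusters. Its logarithm is known as maximal leakage (Issa et al., 2020).

**Theorem 3** *Let $N\ge8$. For any $p$, with probability at least $1-\delta$, the following holds simultaneously for all $\mathcal Q$, with any numbers of clusters, and all $\varepsilon_1,\dots,\varepsilon_d\in[0,1)$:*

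$$
\mathrm{kl}(\hat L(\mathcal Q)\|L(\mathcal Q))\le\frac{\sum_i\left(\frac{n_i\bar I_i}{1-\varepsilon_i}+k_i\ln n_i\right)+\left(\prod_ik_i\right)\ln|\mathcal Y|+\ln\frac{2\sqrt N}\delta}{N}, \tag{2}
$$

*where, with the convention $1/0=\infty$,*

$$
k_i=\min\left\{m_i,\ n_i,\ \frac{\kappa_i(1+\ln n_i)}{\varepsilon_i}\right\}. \tag{3}
$$

**Remarks:**

1. Setting $\varepsilon_i=0$ recovers (1). The optimized bound is therefore never worse than (1).
2. All terms are computable from $\mathcal Q$, and the $\varepsilon_i$ may be chosen after seeing the data.

**Discussion:** Consider an $n\times n$ matrix with $n$ clusters per dimension, in which each object is spread uniformly over its own half of the clusters. The numerator of (1) is at least $n^2\ln|\mathcal Y|$, so the bound needs more observations than the matrix has entries. But $\kappa_i\le2$, so for fixed $\mathcal Y$ the numerator of (2) is $O(n+\ln(N/\delta))$.

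For a numerical comparison, take the sizes in the largest experiment of Seldin and Tishby: $n_1=943$, $n_2=1682$, $m_i=283$, $|\mathcal Y|=5$ and $N=80000$. The right-hand side of (1) exceeds $1.61$ for every solution. With $\delta=0.05$ and $\varepsilon_i=1/2$, that of (2) is below $0.13$ for every solution with $\kappa_i\le3$. We have not measured $\kappa_i$ in their fitted models.

The proof needs a prior over partitions and a way to round a soft clustering.

### 3.1 A Prior over Partitions

Write $|\sigma|$ for the number of blocks of an unnamed partition $\sigma$ of an $n$-element set. A distribution over partitions is *exchangeable* if it is invariant under permutations of the set. The following prior is essentially the combinatorial prior of Seldin and Tishby. Its comparison with exchangeable distributions is the pattern-coding argument of Orlitsky et al. (2004).

**Lemma 4** *There is a prior $P_n$ such that, for every distribution $\nu$ and every exchangeable distribution $\nu_0$ over partitions,*

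$$
D(\nu\|P_n)\le D(\nu\|\nu_0)+\mathbb E_\nu|\sigma|\,\ln n.
$$

**Proof** Choose the number of blocks $k$ uniformly from $\{1,\dots,n\}$. Choose the multiset of block sizes uniformly among at most $n^{k-1}$ possibilities. Finally, choose a partition with these sizes uniformly. If $B(\sigma)$ partitions have the same block sizes as $\sigma$, then $\nu_0(\sigma)\le1/B(\sigma)\le n^{|\sigma|}P_n(\sigma)$. Take logarithms and average under $\nu$. ∎

### 3.2 Rounding from a Common Pool

We use rejection sampling from a shared sequence, as in channel simulation (Harsha et al., 2010). Keeping all acceptance probabilities below $\varepsilon$ preserves the information up to a factor of $1/(1-\varepsilon)$.

**Lemma 5** *Let $q$ be a channel on a set $\mathcal X$ of size $n$, let $\varepsilon\in[0,1)$, and define $k$ by (3). There is a random map $F$ from $\mathcal X$ to the clusters such that $F(x)\sim q(\cdot|x)$ for each $x$, $\mathbb E|F(\mathcal X)|\le k$, and the law $\nu$ of the partition induced by $F$ satisfies*

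$$
D(\nu\|P_n)\le\frac{n\bar I}{1-\varepsilon}+k\ln n.
$$

**Proof** For $\varepsilon=0$, draw the values $F(x)$ independently. Apply data processing and lemma 4, with $\nu_0$ induced by i.i.d. draws from $\bar q$.

Let $\varepsilon>0$. Put $w(c)=\max_xq(c|x)$ and

$$
\theta=\varepsilon/\kappa,\qquad a_x(c)=\varepsilon q(c|x)/w(c),\qquad\bar a(c)=\varepsilon\bar q(c)/w(c).
$$

Draw a pool $c_1,c_2,\dots$ i.i.d. from $w/\kappa$. Given the pool, each $x$ scans it independently and accepts $c_j$ with probability $a_x(c_j)$. Let $K_x$ be its first accepted index and set $F(x)=c_{K_x}$. A single step accepts the value $c$ with probability $\theta q(c|x)$. Hence $F(x)\sim q(\cdot|x)$, and $K_x$ is geometric with parameter $\theta$.

*Number of blocks.* Let $j_0=\lceil\theta^{-1}\ln n\rceil=\theta^{-1}\ln n+u$, where $0\le u<1$. Then $n(1-\theta)^{j_0}\le(1-\theta)^u\le1-u\theta$, so

$$
\mathbb E\max_xK_x\le j_0+\sum_{j\ge j_0}n(1-\theta)^j\le\frac{1+\ln n}\theta.
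$$

Since $|F(\mathcal X)|\le\min\{m,n,\max_xK_x\}$, its expectation is at most $k$.

*Divergence.* Run the same process with $\bar a$ in place of every $a_x$. The resulting law $\nu_0$ of the partition is exchangeable. For $\alpha\in[0,\varepsilon]$ and $\beta\in(0,\varepsilon]$,

$$
\mathrm{kl}(\alpha\|\beta)=\int_\beta^\alpha\frac{\alpha-z}{z(1-z)}\,dz\le\frac{\alpha\ln(\alpha/\beta)-\alpha+\beta}{1-\varepsilon}.
$$

Averaging over $c\sim w/\kappa$ gives

$$
\mathbb E\,\mathrm{kl}(a_x(c)\|\bar a(c))\le\frac{\theta}{1-\varepsilon}D(q(\cdot|x)\|\bar q).
$$

The pool has the same law in both processes. Object $x$ reaches step $j$ with probability $(1-\theta)^{j-1}$, independently of $c_j$. Data processing and the chain rule now give

$$
D(\nu\|\nu_0)\le\sum_x\sum_{j\ge1}(1-\theta)^{j-1}\,\mathbb E\,\mathrm{kl}(a_x(c)\|\bar a(c))\le\frac{n\bar I}{1-\varepsilon}.
$$

Lemma 4 completes the proof. ∎

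### 3.3 Proof of Theorem 3

A hypothesis consists of a partition of each $\mathcal X_i$ and a label for each product of blocks. The prior draws the partitions independently from $P_{n_i}$ and the labels uniformly.

Given $\mathcal Q$ and the $\varepsilon_i$, draw independent maps $F_i$ from lemma 5. Label each cell $c\in\prod_iF_i(\mathcal X_i)$ according to $q(\cdot|c)$. This defines a posterior $\rho$. For each $x$, the cell $(F_i(x_i))_i$ has law $W(\cdot|x)$, so $\rho$ has the same empirical and expected losses as $\mathcal Q$.

By the chain rule, $D(\rho\|P)$ is at most the sum of the divergences of the partitions plus $\ln|\mathcal Y|\cdot\mathbb E\prod_i|F_i(\mathcal X_i)|$. By independence, the last expectation is at most $\prod_ik_i$. Substituting lemma 5 into theorem 1 gives (2). ∎

## 4. PAC-Bayesian Analysis of High-Dimensional Problems

A hard partition may need several blocks to reproduce a channel that carries very little information. For this reason $\prod_ik_i$ can still be exponential in $d$ when the total information is bounded. We now remove this loss.

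Fix $b>0$. For strictly positive reference distributions $\pi_i$ on the clusters, put $\pi=\bigotimes_i\pi_i$ and

$$
J_i=\sum_{x}D(q_i(\cdot|x)\|\pi_i),\qquad R_i=\max_x\frac1b\ln\sum_c\frac{q_i(c|x)^{1+b}}{\pi_i(c)^b}. \tag{4}
$$

Let $J=\sum_iJ_i$ and $R=\sum_iR_i$. The choice $\pi_i=\bar q_i$ gives $J_i=n_i\bar I_i$. The minimum of $R_i$ over $\pi_i$ is the Rényi capacity of order $1+b$, which is at most $\ln\kappa_i\le\ln m_i$. By Jensen's inequality $D(q_i(\cdot|x)\|\pi_i)\le R_i$, so $J_i\le n_iR_i$ for every choice of $\pi_i$.

For $\lambda>0$ we measure the deviation of $\hat p_{\mathcal Q}$ from $p_{\mathcal Q}$ by

$$
\Delta_\lambda(\mathcal Q)=\sum_{c,y}\frac{(\hat p_{\mathcal Q}(c,y)-p_{\mathcal Q}(c,y))^2}{\hat p_{\mathcal Q}(c,y)+p_{\mathcal Q}(c,y)+\lambda\pi(c)/|\mathcal Y|}.
$$

**Theorem 6** *Let $0<a\le1$ and $b>a$. There is a constant $C$, depending only on $a$ and $b$, with the following property. For any $d,N,p$ and $\lambda>0$, with probability at least $1-\delta$, simultaneously for all $\mathcal Q$ and all $\pi_1,\dots,\pi_d$,*

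$$
\frac{(L(\mathcal Q)-\hat L(\mathcal Q))^2}{L(\mathcal Q)+\hat L(\mathcal Q)+\lambda}\le\Delta_\lambda(\mathcal Q)\le\frac{C\,(J+R\ln(d+1))+8\ln\frac e\delta}{N}+4e^{bR}\left(\frac{|\mathcal Y|}{\lambda N}\right)^a. \tag{5}
$$

**Remarks:**

1. Taking $a=\lambda=1$ and $b=1+\varepsilon$ gives
$$
|L(\mathcal Q)-\hat L(\mathcal Q)|\le C_\varepsilon\sqrt{\frac{J+R\ln(d+1)+|\mathcal Y|\,e^{(1+\varepsilon)R}+\ln(1/\delta)}{N}}. \tag{6}
$$
Thus $e^{(1+\varepsilon)R}$ takes the place of $M$.
2. For binary channels with entries in $[\frac{1-\beta}2,\frac{1+\beta}2]$ and uniform $\pi_i$, we have $R_i=O_b(\beta^2)$. Taking $\beta=O(d^{-1/2})$ gives the example in the introduction.

**Discussion:** The channels and the labeling rule are both fitted to the sample, yet their costs add. To obtain this we take soft channels as hypotheses. We first replace each weak channel by one that is usually switched off and is otherwise repeated many times. Only $O(R)$ dimensions then remain active on average. We next simulate each active channel by a soft channel of description cost proportional to its information. The simulation increases the relevant capacity by at most an arbitrarily small constant, which the gap between $a$ and $b$ absorbs.

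### 4.1 Comparison of Channels

A *kernel* on a finite set is an array $V(k|x)\ge0$ with countably many outputs $k$ and finite row sums. Write $(fV)(k)=\sum_xf(x)V(k|x)$. For $w\ge0$ and a real function $f$ that vanishes wherever $w$ does, define

$$
\chi(V;f,w)=\sum_k\frac{(fV)(k)^2}{(wV)(k)},\qquad 0/0=0.
$$

A random kernel $V$ *dominates* a kernel $q$ if $\chi(q;f,w)\le\mathbb E\chi(V;f,w)$ for all such $f,w$. This is a version of the $\chi^2$ description of the less noisy order (Makur and Polyanskiy, 2018). It is transitive, by conditioning. We include the proofs of two standard properties.

**Lemma 7**

1. *If independent random kernels $V_i$ dominate $q_i$, then $\bigotimes_iV_i$ dominates $\bigotimes_iq_i$.*
2. *If the outputs of $V$ carry random marks $c_k$ with $\mathbb E\sum_{k:c_k=c}V(k|x)=q(c|x)$ for all $x,c$, then $V$ dominates $q$.*

**Proof** We have $\chi(U\otimes V;f,w)=\sum_k\chi(V;f_k,w_k)$, where $f_k(x)=\sum_{x'}f(x',x)U(k|x')$ and $w_k$ is defined likewise. Replacing one factor at a time proves part 1. For part 2, the Cauchy–Schwarz inequality gives

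$$
(fq)(c)^2\le(wq)(c)\;\mathbb E\sum_{k:c_k=c}\frac{(fV)(k)^2}{(wV)(k)}.
$$

Divide by $(wq)(c)$ and sum over $c$. ∎

From now on we adjoin an input $\circ$ to each $\mathcal X_i$ and set $q_i(\cdot|\circ)=\pi_i$. Domination always refers to the enlarged input set. In the next two subsections we treat one dimension and omit its index.

### 4.2 Switching Off Weak Channels

The *trivial kernel* has a single output, of weight one in every row. Let $q^{(t)}$ be the channel that outputs $t$ independent draws from $q(\cdot|x)$. Its parameters (4) are $tJ$ and $tR$. The next lemma is a finite-repetition variant of domination by an erasure channel (Polyanskiy and Wu, 2017).

**Lemma 8** *If $\eta=1/t+8R\le1$, then the kernel that equals $q^{(t)}$ with probability $\eta$ and is trivial otherwise dominates $q$.*

**Proof** Scale $w$ to be a probability vector, and write $f=\alpha w+f_0$ with $\sum_xf_0(x)=0$. For any kernel whose rows sum to one, $\chi(V;f,w)=\alpha^2+\chi(V;f_0,w)$. It therefore suffices to show that $\chi_0:=\chi(q;f_0,w)$ is at most $\eta\,\chi(q^{(t)};f_0,w)$.

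Let $u=f_0q/wq$ and $\bar u(x)=\sum_cq(c|x)u(c)$. Under $wq$, the function $u$ has mean zero and second moment $\chi_0$. Since $\sum_c(\sqrt{q(c|x)}-\sqrt{\pi(c)})^2\le D(q(\cdot|x)\|\pi)\le R$, the triangle and Cauchy–Schwarz inequalities give

$$
(\bar u(x)-\bar u(x'))^2\le8R\sum_c(q(c|x)+q(c|x'))u(c)^2.
$$

Averaging over independent $x,x'\sim w$ yields $\mathbb E_w\bar u^2\le8R\chi_0$.

Now let $U(c_1,\dots,c_t)=\sum_ju(c_j)$. Under $wq^{(t)}$,

$$
\mathbb EU^2=t\chi_0+t(t-1)\mathbb E_w\bar u^2\le t^2\eta\chi_0.
$$

Also $\sum(f_0q^{(t)})U=t\chi_0$. By Cauchy–Schwarz, $t^2\chi_0^2\le\chi(q^{(t)};f_0,w)\,t^2\eta\chi_0$, as required. ∎

### 4.3 A Prior over Soft Channels

Call a kernel with outputs in $\mathbb N$ *admissible* if its rows $x\ne\circ$ are finitely supported probability vectors and $V(\cdot|\circ)$ is positive on their supports. The row $\circ$ need not sum to one. For $x\neq\circ$ put

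$$
\mu_V(x)=\sum_{k:V(k|x)>0}\frac{V(k|x)^{1+a}}{V(k|\circ)^a}.
$$

For a product of admissible kernels we use the same formula with $\circ=(\circ,\dots,\circ)$, so that $\mu_V(x)=\prod_i\mu_{V_i}(x_i)$.

**Lemma 9** *Let $a'=(a+b)/2$ and $\xi>0$. There is a constant $C_0=C_0(a,b,\xi)$ and, for each finite $\mathcal X$, a prior $P$ over admissible kernels with the following property. For every $(q,\pi)$ there is a posterior $\rho$ such that:*

1. *$V\sim\rho$ dominates $q$;*
2. *$D(\rho\|P)\le C_0J$;*
3. *$\mathbb E_\rho\mu_V(x)\le(1+\xi)e^{a'R}$ for every $x\in\mathcal X$.*

The prior depends neither on $\pi$ nor on the number of clusters. We construct it in appendix A.

### 4.4 An Exponential Moment for a Fixed Kernel

Let $S'=((x'_t,y'_t))_{t=1}^N$ be an independent copy of $S$, and put $\Lambda=\lambda N/|\mathcal Y|$. For a product kernel $V$, define $u_t(k,y)=V(k|x_t)\mathbf 1\{y_t=y\}$, and define $u_t'$ from $S'$ in the same way. Set

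$$
\Gamma_V=\sum_{k,y}\frac{\big(\sum_t(u_t-u'_t)(k,y)\big)^2}{\sum_t(u_t+u'_t)(k,y)+\Lambda V(k|\circ)},\qquad H_V=\Lambda^{-a}\sum_t\big(\mu_V(x_t)+\mu_V(x'_t)\big).
$$

**Lemma 10** *For every fixed product $V$ of admissible kernels, $\mathbb E_{S,S'}\exp(\Gamma_V/8-H_V/4)\le1$.*

**Proof** Exchange the $t$-th points of $S$ and $S'$ according to independent uniform signs $\sigma_t$. This preserves the law of $(S,S')$, the denominators in $\Gamma_V$, and $H_V$. It turns $\Gamma_V$ into $\sigma^TA\sigma$ for a positive semidefinite matrix $A$. For $z\in\mathbb R^N$, Cauchy–Schwarz gives

$$
z^TAz\le\sum_tz_t^2\sum_{k,y}(u_t+u_t')(k,y)=2\|z\|^2.
$$

The ratio of $u_t(k,y)$ to the corresponding denominator is at most

$$
\min\left\{1,\frac{V(k|x_t)}{\Lambda V(k|\circ)}\right\}\le\left(\frac{V(k|x_t)}{\Lambda V(k|\circ)}\right)^a,
$$

and likewise for $u_t'$. Since $(u_t-u_t')^2\le u_t^2+u_t'^2$, we obtain $\operatorname{tr}A\le H_V$.

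Let $\gamma$ be a standard Gaussian vector. Using $\cosh z\le e^{z^2/2}$,

$$
\mathbb E_\sigma e^{\sigma^TA\sigma/8}=\mathbb E_{\sigma,\gamma}e^{\gamma^TA^{1/2}\sigma/2}\le\mathbb E_\gamma e^{\gamma^TA\gamma/8}=\det(I-A/4)^{-1/2}\le e^{\operatorname{tr}A/4}.
$$

The last step uses $-\frac12\ln(1-z)\le z$ on $[0,1/2]$. ∎

### 4.5 Proof of Theorem 6

The first inequality in (5) is Cauchy–Schwarz, because $\sum_{y'}q(y'|c)l(y,y')\in[0,1]$. We prove the second.

*The prior.* Choose $\vartheta\in(0,1/8]$, depending only on $a$ and $b$, such that

$$
(1+16\vartheta)(a'+2\vartheta)\,e^{2\vartheta(a'+2\vartheta)}\le b. \tag{7}
$$

Apply lemma 9 with $\xi=\vartheta^2$. Under the prior $P$ the dimensions are independent. Each has the trivial kernel with probability $d/(d+1)$, and otherwise a kernel drawn from the prior of lemma 9.

*The posterior.* Under $\rho$ the dimensions are again independent. With probability $\eta_i$, draw $V_i$ from the posterior that lemma 9 assigns to $q_i^{(t_i)}$. Otherwise let $V_i$ be trivial. We choose the parameters so that

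$$
\eta_it_i\le3,\qquad\eta_i\le3R_i/\vartheta,\qquad\mathbb E\mu_{V_i}(x)\le e^{bR_i}. \tag{8}
$$

- If $R_i=0$, take $\eta_i=0$ and $t_i=1$. All rows of $q_i$ coincide, so the trivial kernel dominates it.
- If $R_i\ge\vartheta/2$, take $\eta_i=t_i=1$. Since $\xi\le2\vartheta R_i$, the moment is at most $e^{(a'+2\vartheta)R_i}\le e^{bR_i}$.
- Otherwise take $t_i=\lceil\vartheta/R_i\rceil\ge3$ and $\eta_i=1/t_i+8R_i$. Then $\vartheta\le t_iR_i\le2\vartheta$ and $\eta_it_i\le1+16\vartheta\le3$. In particular, $\eta_i\le1$ and $\eta_i\le 3R_i/\vartheta$. Put $z=\xi+a't_iR_i\le(a'+2\vartheta)t_iR_i$. By (7), the moment is at most
$$
1-\eta_i+\eta_ie^z\le1+\eta_ize^z\le1+bR_i.
$$

By lemmas 7–9, $V=\bigotimes_iV_i$ dominates $W$. By (8) and independence, $\mathbb E_\rho H_V\le2N\Lambda^{-a}e^{bR}$, and

$$
D(\rho\|P)\le\sum_i\left(\eta_i\ln(d+1)+\frac1d+C_0\eta_it_iJ_i\right)\le3C_0J+\frac3\vartheta R\ln(d+1)+1. \tag{9}
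$$

*Change of measure.* For fixed $S,S'$, the quantity $\Gamma_V$ is a sum over $y$ of expressions $\chi(V;f_y,w_y)$, where $f_y$ and $w_y$ do not depend on $V$. Therefore $\Gamma_W\le\mathbb E_\rho\Gamma_V$. Put $\Xi=\mathbb E_{V\sim P}\exp(\Gamma_V/8-H_V/4)$. Lemma 2 gives

$$
\Gamma_W\le8D(\rho\|P)+4N\Lambda^{-a}e^{bR}+8\ln\Xi.
$$

Fix $S$, $\mathcal Q$ and $\pi$, and average over $S'$. Convexity of $(u,v)\mapsto u^2/v$ gives $N\Delta_\lambda(\mathcal Q)\le\mathbb E_{S'}\Gamma_W$. Hence

$$
N\Delta_\lambda(\mathcal Q)\le8D(\rho\|P)+4N\Lambda^{-a}e^{bR}+8\ln\mathbb E_{S'}\Xi.
$$

The last term depends neither on $\mathcal Q$ nor on $\pi$. By lemma 10 and Markov's inequality, it is at most $8\ln(1/\delta)$ with probability at least $1-\delta$. Substituting (9) proves (5). ∎

## 5. Lower Bounds

In this section $n_i=n$, $\mathcal Y=\{-1,1\}$, the loss is zero-one, and labeling rules are unrestricted. For a class of predictors, let

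$$
G=\sup_p\ \mathbb E_S\sup_{\mathcal Q}\big(L(\mathcal Q)-\hat L(\mathcal Q)\big).
$$

**Theorem 11** *There is a universal $c>0$ such that:*

1. *If $d\ge2$ and $m\in[2,n]$ is a power of two, hard clusterings with $m$ clusters per dimension have $G\ge c\min\{1,\sqrt{(dn\ln m+m^d)/N}\}$.*
2. *If $n$ is even, $N\ge n$ and $0<\beta<1$, binary channels with entries $(1\pm\beta)/2$ have $G\ge c\min\{1,\sqrt{dn\beta^2/N}\}$.*
3. *Let every $q_i$ equal a fixed channel of Shannon capacity $\mathsf C$, and fix $\varepsilon>0$. If $N\le e^{d(\mathsf C-\varepsilon)}$, then $G\ge1/2-o(1)$ as $d\to\infty$.*

**Proof** Let the label be uniform and independent of the input, so that $L\equiv1/2$. Suppose $N$ independent uniform signs are placed uniformly at random in $v$ bins, with sums $B_1,\dots,B_v$. For $u=N/v$ we have $\mathbb EB_j^2=u$ and $\mathbb EB_j^4\le u+3u^2$. Hölder's inequality gives

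$$
\frac1N\sum_j\mathbb E|B_j|\ge(1+3N/v)^{-1/2}. \tag{10}
$$

*Part 1.* By (10), a class that shatters $v$ points has $G\ge\frac12(1+3N/v)^{-1/2}$. One point from each cell of a fixed grid gives $v=m^d$.

For a second shattered set, let $m=2^k$ and regard clusters in the first $\lfloor d/2\rfloor$ dimensions as $k$-bit strings. A fixed grid in the other dimensions has at least $k\lfloor d/2\rfloor$ cells. Assign a different cell to each pair $(i,j)$ with $i\le\lfloor d/2\rfloor$ and $j\le k$. On that cell, let the labeling rule output bit $j$ of $c_i$. For each $(i,j)$ and $x\in\mathcal X_i$, take one point that has $x_i=x$ and lies over the cell assigned to $(i,j)$. Varying the first $\lfloor d/2\rfloor$ clusterings shatters these $nk\lfloor d/2\rfloor$ points. The larger of the two sets proves part 1.

*Part 2.* Identify $\mathcal X_i$ with $\{1,\dots,n/2\}\times\{-1,1\}$, take uniform inputs, and write $x_{t,i}=(j_{t,i},\sigma_{t,i})$. Let $s_{ij}$ be the sign of $\sum_{t:j_{t,i}=j}y_t\sigma_{t,i}$, with ties resolved as $+1$. Give object $(j,\sigma)$ a cluster $C_i\in\{-1,1\}$ of mean $\beta\sigma s_{ij}$.

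The arrays $(j_{t,i},y_t\sigma_{t,i})_t$ are independent over $i$. Thus at a given training point, averaging over the sample, the signs $y_tC_i$ are i.i.d. By (10) their mean is some $\alpha\ge\beta\sqrt{n/(7N)}$.

Label each cell by majority vote, with random ties. Majority is the optimal test between i.i.d. signs of means $\alpha$ and $-\alpha$. Its expected correlation with $y_t$ therefore equals the total variation distance between these two laws. The Hellinger affinity bounds this distance from below by $1-(1-\alpha^2)^{d/2}$.

For small $\alpha$ we need a linear estimate. The derivative of the expected majority with respect to the mean $z$ is $d$ times the influence of one coordinate. By the central binomial estimate, it is at least $c\sqrt d\,(1-z^2)^{d/2}$. Integrating over $0\le z\le\min\{\alpha,\frac12d^{-1/2}\}$ gives correlation at least $c'\min\{1,\alpha\sqrt d\}$, which proves part 2.

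*Part 3.* This is Shannon's random coding argument. Draw the coordinates independently from a capacity-achieving input, and let $\pi$ be the resulting law of the cell. Say that $t$ *claims* $c$ if $W(c|x_t)>e^{d(\mathsf C-\varepsilon/2)}\pi(c)$, and give each cell the label of a claimant if it has one.

A cell drawn from $W(\cdot|x_t)$ is claimed by $t$ with probability $1-o(1)$, by the law of large numbers. By Markov's inequality, another index claims it with probability at most $Ne^{-d(\mathsf C-\varepsilon/2)}=o(1)$. Hence $\mathbb E\hat L=o(1)$. ∎

**Corollary 12** *Let $d,m,n$ be as in part 1 and let $\varepsilon>0$. The class of all soft co-clusterings, with any numbers of clusters, whose channels have Rényi capacity of order $2+\varepsilon$ at most $\ln m$ satisfies*

$$
c\min\left\{1,\sqrt{\frac{dn\ln m+m^d}{N}}\right\}\le G\le C_\varepsilon\sqrt{\frac{dn\ln m+m^{(1+\varepsilon)d}}{N}}.
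$$

**Proof** The class contains the hard clusterings of part 1. For the upper bound, integrate the tail in (6), using $J\le dn\ln m$, $R\le d\ln m$ and $d\ln m\,\ln(d+1)=O(m^d)$. ∎

Part 2 shows that the order of the term $J$ is also correct for weak channels. Part 3 shows that the exponential rate is correct for every fixed channel. Indeed, if $\pi_i$ is the capacity-achieving output distribution, then $R_i\to\mathsf C$ as $b\to0$. We can thus choose $a<b$ with $bR_i<a(\mathsf C+\varepsilon)$, and then (5) tends to zero for $N\ge e^{d(\mathsf C+\varepsilon)}$.

Finally, the capacity in the exponent cannot be replaced by $\sum_i\bar I_i$. In each dimension, give $m$ objects a cluster each, and spread all other objects uniformly over these $m$ clusters. Then $\bar I_i=(m\ln m)/n$ tends to zero as $n$ grows, and $J=dm\ln m$. Yet $m^d$ points are shattered.

## 6. Application to Density Estimation

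The second task considered by Seldin and Tishby is estimation of $p(x_1,\dots,x_d)$ from an unlabeled sample. Their bound for it (n.d., theorem 12) also grows with $M$.

Let $T(\mathcal Q)=\frac12\|\hat p_{\mathcal Q}-p_{\mathcal Q}\|_1$. Both of our theorems bound this quantity uniformly in $\mathcal Q$. Theorem 3, with $\mathcal Y=\{0,1\}$ and $l(y,y')=y'$, bounds $2T^2$ by the right-hand side of (2), through Pinsker's inequality. Theorem 6, with $|\mathcal Y|=1$, applies through $4T^2\le3\Delta_1$.

Put $\nu_i(x_i)=(N\hat p(x_i)+1)/(N+n_i)$ and $\nu_{\mathcal Q}=\bigotimes_i(\nu_iq_i)$, and define

$$
\Phi(c)=\frac{N\hat p_{\mathcal Q}(c)/\nu_{\mathcal Q}(c)+1}{N+1},\qquad\tilde p(x)=\prod_i\nu_i(x_i)\sum_cW(c|x)\Phi(c).
$$

Then $\tilde p$ is a probability distribution. Let $I(\hat p_{\mathcal Q})$ be the divergence of $\hat p_{\mathcal Q}$ from the product of its marginals.

**Corollary 13** *For all $\mathcal Q$,*

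$$
-\mathbb E_p\ln\tilde p\le-\sum_i\mathbb E_p\ln\nu_i-I(\hat p_{\mathcal Q})+\frac1N+T(\mathcal Q)\,\ln\Big((N+1)\prod_i(N+n_i)\Big).
$$

**Proof** Jensen's inequality gives $\mathbb E_p\ln\tilde p\ge\sum_i\mathbb E_p\ln\nu_i+\mathbb E_{p_{\mathcal Q}}\ln\Phi$. Since $q_i(c|x)\le(N+n_i)(\nu_iq_i)(c)$, we have $1/(N+1)\le\Phi\le\prod_i(N+n_i)$. Replacing $p_{\mathcal Q}$ by $\hat p_{\mathcal Q}$ therefore costs at most the last term. Finally, because $\nu_{\mathcal Q}$ is a product distribution,

$$
\mathbb E_{\hat p_{\mathcal Q}}\ln\Phi\ge D(\hat p_{\mathcal Q}\|\nu_{\mathcal Q})-1/N\ge I(\hat p_{\mathcal Q})-1/N.\qquad∎
$$

The first sum does not depend on $\mathcal Q$. So the trade-off between $I(\hat p_{\mathcal Q})$ and the complexity of the clustering holds in this task too without any count of clusters.

## 7. Related Work

The closest result is (1), which Seldin (2010) adapted to graph clustering. We know of no later bound for this model that keeps the information term and removes the count of cells. Adams et al. (2024) gave a sharper PAC-Bayesian bound for distributions on a finite alphabet, but its remainder still grows with the alphabet size.

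A related line of work studies generalization in the information bottleneck. The bounds of Shamir et al. (2010) and Vera et al. (2018) involve mutual information together with alphabet sizes. Shwartz-Ziv et al. (2018) proposed the exponential of the information as an effective size. For a channel fixed in advance, this is the soft-covering phenomenon (Wyner, 1975; Han and Verdú, 1993). Hafez-Kolahi et al. (2019) pointed out that such arguments do not account for learning the encoder. Kawaguchi et al. (2023) charge for that through the information between the encoder and the sample. Sefidgaran et al. (2023) do so through a description length of the latent variables under a symmetric prior. Our bounds are uniform over all co-clustering channels and express that cost by the explicit quantity $J$.

Several of our tools are adapted from elsewhere, as noted where they appear. In addition, the rescaled Poisson process in appendix A is that of Li and El Gamal (2018). Selecting a point of it at random with power-law weights is the idea of the Poisson private representation of Liu et al. (2024). We modify the weights and average several selections in order to control a KL-divergence and a Rényi moment together. The use of a second sample in PAC-Bayesian arguments follows Catoni (2007).

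## 8. Discussion and Future Work

The number of clusters need not appear in generalization bounds for soft co-clustering. By corollary 12, soft assignments of capacity $\ln m$ are about as hard to learn as hard assignments to $m$ clusters, in any dimension.

The two upper bounds have different strengths. Theorem 3 has explicit constants and is never worse than (1). Theorem 6 is nearly optimal in order, but its constant is large, it depends on $|\mathcal Y|$ in place of $\ln|\mathcal Y|$, and it need not improve on (1) when $M$ is small. We have not determined whether the factor $1+\varepsilon$ in the exponent of (6) can be removed, or whether that exponent can be combined with a coefficient near one on $J$. It would also be useful to test $\kappa_i$ as a regularizer in co-clustering algorithms.

## Appendix A. Proof of Lemma 9

**Weights.** For $\zeta\in(0,1]$ put $\omega=\zeta/(1+\zeta)\le1/2$, and for $t>0$ define

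$$
g(t)=\omega\min\{1,t^{-1-\zeta}\},\qquad f(t)=g(t)\min\{1,(U/t)^2\}.
$$

Then $\int g=1$. Choose $U=U(\zeta)\ge1$ so that $\int f\ge1-\omega$. Let $T_1<T_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$, and let $Z=\sum_kf(T_k)$.

We claim that $\mathbb EZ^{-\gamma}\to1$ as $\zeta\to0$, for each $\gamma>0$. By the Laplace functional of the Poisson process,

$$
\mathbb EZ^{-\gamma}=\frac1{\Gamma(\gamma)}\int_0^\infty u^{\gamma-1}e^{-\psi(u)}du,\qquad\psi(u)=\int_0^\infty(1-e^{-uf(t)})\,dt.
$$

Since $u(1-\omega)-u^2\omega/2\le\psi(u)\le u$, we have $\psi(u)\to u$.

It remains to dominate the integrand. If $u\omega\le1$, then $\psi(u)\ge\frac u2\int f\ge u/4$. If $u\omega\ge1$, monotonicity gives $\psi(u)\ge1/(4\omega)$. In that case $f(t)\ge\omega\min\{1,t^{-4}\}$ also gives $\psi(u)\ge(u\omega)^{1/4}/4$. Multiplying the first of these two bounds by the fourth power of the second yields $\psi(u)\ge u^{1/5}/4$. The claim follows by dominated convergence.

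Fix $\zeta$ so small that

$$
a(1+\zeta)\le a',\qquad\mathbb EZ^{-1}\le2,\qquad\big(1+\omega(1+1/a)\big)\mathbb EZ^{-1-a}\le1+\xi/2. \tag{11}
$$

Then fix an integer $s$ with

$$
2s^{-a}(1/\omega+2U)\le\xi/2. \tag{12}
$$

These choices depend only on $a$, $b$ and $\xi$.

**Prior and posterior.** The process $(T_k)$ and indices $(K_{x,j})_{x\in\mathcal X,\,j\le s}$ determine an admissible kernel by

$$
V(k|x)=\frac1s\sum_{j=1}^s\mathbf 1\{K_{x,j}=k\},\qquad V(k|\circ)=g(T_k).
$$

Under the prior, given $(T_k)$, all indices are i.i.d. with law $v_*(k)=f(T_k)/Z$.

For the posterior, attach independent marks $c_k\sim\pi$ to the points, and put $r_x(c)=q(c|x)/\pi(c)$. Given the points and marks, draw the indices independently, with $K_{x,j}$ having law

$$
v_x(k)=\frac{f(T_k/r_x(c_k))}{Z_x},\qquad Z_x=\sum_kf(T_k/r_x(c_k)),\qquad f(\infty)=0.
$$

Fix $x$. The points with mark $c$ have rate $\pi(c)$, so after division by $r_x(c)$ they have rate $q(c|x)$. The rescaled points thus form a unit-rate Poisson process with independent marks of law $q(\cdot|x)$. In particular, $Z_x$ has the same law as $Z$.

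Write $K=K_{x,1}$, $r=r_x(c_K)$ and $\tau=T_K/r$. The selection depends only on the rescaled times. Hence $c_K\sim q(\cdot|x)$, independently of $(\tau,Z_x)$. The Mecke formula (Last and Penrose, 2017, theorem 4.1) gives, for $F\ge0$,

$$
\mathbb EF(\tau,Z_x)=\int_0^\infty\mathbb E\left[\frac{f(t)}{Z+f(t)}F(t,Z+f(t))\right]dt. \tag{13}
$$

**Property 1.** We have just shown that $\mathbb E\sum_{k:c_k=c}V(k|x)=q(c|x)$. Also $\mathbb E\sum_{k:c_k=c}g(T_k)=\pi(c)$. Apply part 2 of lemma 7.

**Property 2.** Attach independent marks of law $\pi$ under the prior as well. Data processing gives $D(\rho\|P)\le s\sum_x\mathbb ED(v_x\|v_*)$.

Let $h(z)=-\ln f(e^z)$. The variables $\ln Z$ and $\ln Z_x$ are integrable and have the same law, so their expectations cancel:

$$
\mathbb ED(v_x\|v_*)=\mathbb E\ln\frac{f(\tau)}{f(r\tau)}=\mathbb E\varphi(\ln r),\qquad\varphi(u)=\mathbb E[h(\ln\tau+u)-h(\ln\tau)].
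$$

The function $h$ is convex and piecewise linear, with slopes $0$, $1+\zeta$ and $3+\zeta$. By (13) and (11), the density of $\ln\tau$ is at most $2\sup_ttf(t)\le1$. Thus $\varphi'$ takes values in $[0,4]$ and is $4$-Lipschitz. Consequently,

$$
\varphi(u)\le\varphi'(0)u+4\min\{u^2,|u|\}\le\varphi'(0)u+12(u-1+e^{-u}).
$$

Now $\mathbb E\ln r=D(q(\cdot|x)\|\pi)\ge0$ and $\mathbb E(1/r)\le1$. Hence $\mathbb ED(v_x\|v_*)\le16D(q(\cdot|x)\|\pi)$, and property 2 holds with $C_0=16s$.

**Property 3.** By symmetry of the $s$ indices, $\mathbb E\mu_V(x)=\mathbb E[V(K|x)^ag(T_K)^{-a}]$. Given the points, the marks and $K$, the mean of $V(K|x)$ is at most $v_x(K)+1/s$. Concavity and subadditivity of $z^a$, followed by (13), give

$$
\mathbb E\mu_V(x)\le\mathbb E_r\int_0^\infty\Big(\mathbb EZ^{-1-a}\,f(t)^{1+a}+2s^{-a}f(t)\Big)g(rt)^{-a}\,dt. \tag{14}
$$

The definition of $g$ implies $g(rt)^{-a}\le\omega^{-a}+r^{a(1+\zeta)}g(t)^{-a}$. Since $f\le g\le1$ and $a\le1$,

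$$
\omega^{-a}\!\int f^{1+a}\le\omega(1+1/a),\qquad\int f^{1+a}g^{-a}\le1,\qquad\omega^{-a}\!\int f\le\frac1\omega,\qquad\int fg^{-a}\le2U.
$$

Finally, $\mathbb Er^b\le e^{bR}$, so Jensen's inequality gives $\mathbb Er^{a(1+\zeta)}\le e^{a'R}$. Substituting these estimates into (14) and using $e^{a'R}\ge1$,

$$
\mathbb E\mu_V(x)\le\Big[\big(1+\omega(1+1/a)\big)\mathbb EZ^{-1-a}+2s^{-a}(1/\omega+2U)\Big]e^{a'R}.
$$

By (11) and (12), the bracket is at most $1+\xi$. ∎

## References

R. Adams, J. Shawe-Taylor, and B. Guedj. Controlling multiple errors simultaneously with a PAC-Bayes bound. *NeurIPS*, 2024.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

M. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*, 1975.

H. Hafez-Kolahi, S. Kasaei, and M. Soleymani-Baghshah. Do compressed representations generalize better? arXiv:1909.09706, 2019.

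T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.

I. Issa, A. Wagner, and S. Kamath. An operational approach to information leakage. *IEEE Trans. Inf. Theory*, 2020.

K. Kawaguchi, Z. Deng, X. Ji, and J. Huang. How does information bottleneck help deep learning? *ICML*, 2023.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.

Y. Liu, W.-N. Chen, A. Özgür, and C. T. Li. Universal exact compression of differentially private mechanisms. arXiv:2405.20782, 2024.

A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory*, 2018.

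A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

A. Orlitsky, N. Santhanam, and J. Zhang. Universal compression of memoryless sources over unknown alphabets. *IEEE Trans. Inf. Theory*, 2004.

Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer, 2017.

M. Sefidgaran, A. Zaidi, and P. Krasnowski. Minimum description length and generalization guarantees for representation learning. *NeurIPS*, 2023.

Y. Seldin. A PAC-Bayesian analysis of graph clustering and pairwise clustering. arXiv:1009.0499, 2010.

Y. Seldin and N. Tishby. A PAC-Bayesian approach to unsupervised learning with application to co-clustering analysis. Manuscript, n.d.

Y. Seldin and N. Tishby. PAC-Bayesian analysis of co-clustering and beyond. *JMLR*, 11:3595–3646, 2010.

O. Shamir, S. Sabato, and N. Tishby. Learning and generalization with the information bottleneck. *Theoretical Computer Science*, 2010.

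R. Shwartz-Ziv, A. Painsky, and N. Tishby. Representation compression and generalization in deep neural networks. Manuscript, 2018.

M. Vera, P. Piantanida, and L. Rey Vega. The role of information complexity and randomization in representation learning. arXiv:1802.05355, 2018.

A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.
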